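# When Can Nuisance Parameters Be Integrated Out of a Confidence Curve?

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint confidence curve is usually reduced to a subvector by maximizing over the nuisance parameters, and the resulting intervals widen with the dimension $p$. In their application of the fast moving-average bootstrap, La Vecchia, Moor and Scaillet integrate instead. We prove that the integrated curve, when finite and rescaled to equal one at the estimate, is a valid $p$-value function in three settings. The first is the Gaussian limit of strongly identified GMM, with any weighting matrix and one or two parameters of interest. Validity carries over asymptotically to the bootstrap curve, and can fail with three parameters. The other two are finite-sample results for a scalar parameter. They cover estimation errors with homothetic convex contours, and highest-density curves when the error of interest is log-concave and independent of the other errors. In just-identified efficient GMM, the 95% interval has half-length at most 3.47 standard errors in every dimension, against order $\sqrt p$ for projection. Joint log-concavity alone does not ensure validity.

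## 1. Introduction

Inverting a test gives a confidence region for a whole parameter vector, but users mostly want intervals for single coordinates. Stacking the regions of all levels gives a confidence curve (Birnbaum (1961)), which assigns to each parameter value its $p$-value. The standard way to remove nuisance parameters from this curve is to maximize over them, which projects the regions (Berger and Boos (1994), Dufour and Taamouti (2005)). Projection is always valid, but in regular problems its intervals grow like the square root of the dimension.

La Vecchia, Moor and Scaillet (2020, henceforth LMS) obtain joint curves from their Fast Moving-average Bootstrap (FMB), and their application reduces them in two other ways. For one coefficient of Unilever in 2005, their Table 5 fixes the remaining parameters at their estimates and reports $[0.297,0.365]$. Their Figure 1 integrates the remaining parameters out of the curve and reports $[-0.31,0.75]$, which is fifteen times longer. They state no coverage result for the second construction.

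In this paper, we ask whether the integral of a confidence curve is again a confidence curve. There are reasons to expect that it is not. Integrating a joint confidence distribution can destroy coverage (Stein (1959), Schweder and Hjort (2016), Balch, Martin and Ferson (2019)). Results on averaging $p$-values (Vovk and Wang (2020)) do not apply, since almost every $p$-value in the integral tests a false hypothesis.

We find that integration is valid in several broad settings, and we locate where it fails. For Gaussian moments and a quadratic statistic, it is valid for one or two parameters of interest, whatever the weighting matrix. For a scalar parameter, it is also valid in finite samples under convex contours or under independence, as specified in Section 3.2. In just-identified Gaussian problems, and under symmetric log-concave contoured laws, the length of the interval has a bound that does not grow with the dimension.

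The closest earlier method is the quasi-posterior of Chernozhukov and Hong (2003), which integrates an exponentiated criterion; see Berger, Liseo and Wolpert (1999) for integrated likelihoods. Its credible intervals need an information equality or a sandwich correction, whereas the integrated curve needs neither. Marginal inferential models (Martin and Liu (2015)) and calibrated projection (Kaido, Molinari and Stoye (2019)) avoid the cost of projection by returning to the model and calibrating anew. Such methods, like a sandwich Wald interval, can be shorter than the intervals studied here. Our contribution concerns what can be done with the joint curve alone. To our knowledge, no earlier result shows that integrating it is valid.

The proofs borrow two classical ideas. One is the "new worse than used" property of mixtures of exponentials (Barlow and Proschan (1975)). The other is the comparison of a convex body with a cone (Grünbaum (1960)). For a ball and a scalar parameter, our geometric lemma is the familiar bound on spherical caps. Its multivariate form is related to bounds on the information content of log-concave laws (Fradelizi, Madiman and Wang (2016)).

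Section 2 defines the integrated curve. Section 3 lists the assumptions and states the results. Section 4 discusses implementation. All proofs are in the appendix.

## 2. Methodology

### 2.1. An introduction in the just-identified case

Write $\beta=(\psi,\eta)$, with parameter of interest $\psi\in\mathbb R^d$ and nuisance parameter $\eta\in\mathbb R^n$. Here $d,n\ge1$ and $p=d+n$. Given a joint curve $CV$ and an estimate $\hat\beta=(\hat\psi,\hat\eta)$, the integrated curve is
$$
IC(\psi):=\frac{h(\psi)}{h(\hat\psi)},\qquad h(\psi):=\int CV(\psi,\eta)\,d\eta. \tag{1}
$$
LMS do not spell out a normalization. We choose the one that makes the curve equal to one at the estimate. We call $IC$ *valid* if
$$
\mathbb P[IC(\psi_0)\le\alpha]\le\alpha\qquad\text{for all }\alpha\in(0,1).
$$
The region $\{IC>\alpha\}$ then has coverage at least $1-\alpha$. It always contains $\hat\psi$.

**Example 1.** Let $\hat\beta\sim\mathcal N(\beta_0,I_p)$, $CV(\beta)=\mathbb P[\chi^2_p\ge|\beta-\hat\beta|^2]$ and $d=1$. With $t=(\psi-\hat\psi)^2$,
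$$
IC(\psi)=\frac{\mathbb E(\chi_p^2-t)_+^{n/2}}{\mathbb E(\chi_p^2)^{n/2}}.
$$
Theorem 2 gives $e^{-t/2}\le IC(\psi)\le e^{-t/4}$ for every $p$. The 95% half-length therefore lies between 2.44 and 3.47. For projection, it is 4.28 when $p=10$ and 8.22 when $p=50$.

### 2.2. Over-identified case with a general weighting matrix

With $r\ge p$ moment conditions, the local limit of the GMM criterion is
$$
Q(\beta):=(Z+G\beta)^\intercal W(Z+G\beta),\qquad Z\sim\mathcal N(0,\Omega), \tag{2}
$$
with true value $\beta_0=0$. The matrix $G$ has rank $p$, $W$ is positive definite, and $\Omega$ is positive semi-definite and nonzero. The joint curve is $CV(\beta):=\bar F(Q(\beta))$, where $\bar F(x):=\mathbb P[Q(0)\ge x]$.

Let $\hat\beta$ minimize $Q$, and define
$$
J:=Q(\hat\beta),\quad H:=G^\intercal WG,\quad V:=(H^{-1})_{\psi\psi},\quad t(\psi):=(\psi-\hat\psi)^\intercal V^{-1}(\psi-\hat\psi).
$$
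Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $W^{1/2}\Omega W^{1/2}$. Under efficient weighting, $W=\Omega^{-1}$, they all equal one and $V$ is the variance of $\hat\psi$.

The slice $\{\psi:CV(\psi,\hat\eta)>\alpha\}$ is not valid in general, contrary to the asymptotic argument in Section 4.2 of LMS. Take $d=1$ and efficient weights, and let $\rho$ be the multiple correlation between $\hat\psi$ and $\hat\eta$. Then $Q(0,\hat\eta)=J+\hat\psi^2H_{\psi\psi}$ is distributed as $\chi^2_{r-p}+\chi^2_1/(1-\rho^2)$, with independent terms. The coverage of the slice tends to zero as $\rho\to1$.

**Table 1.** Three reductions of a joint curve, for $d=1$, $r=p$ and efficient weights.

| Rule | Valid | 95% half-length, in standard errors |
|---|---|---|
| Slice | No | $\{(1-\rho^2)\chi^2_{p,0.95}\}^{1/2}$ |
| Projection | Yes | $\{\chi^2_{p,0.95}\}^{1/2}$ |
| Integration | Yes | between 2.44 and 3.47 |

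## 3. Theory

### 3.1. Quadratic statistics and FMB

Let $\xi_1,\xi_2,\dots$ be i.i.d. standard normal, and put $S(t):=\mathbb P[\lambda_1\xi_1^2+\lambda_2\xi_2^2\ge t]$.

**Theorem 2.** *In model (2), the following statements hold.*

*(i) For every $\psi$ and every value of $Z$,*
$$
S(t(\psi))\le IC(\psi)\le\exp\Big\{-\frac{n\,t(\psi)}{2\lambda_1(r+n-2)}\Big\}. \tag{3}
$$

*(ii) If $d\le2$, then $IC$ is valid. If $d\ge2$, then*
$$
\mathbb P[IC(\psi_0)\le\alpha]\le\mathbb P[\chi_d^2\ge-2\log\alpha]. \tag{4}
$$
*If $W=\Omega^{-1}$, then (4) holds for every $d\ge1$, and also conditionally on $J$.*

*(iii) For fixed $d\ge2$ and $\alpha$, the right side of (4) is the supremum of the left side over $p,r,G,W,\Omega$. In particular, when $d\ge3$, coverage can fall below any given nominal level.*

*(iv) If $W=\Omega^{-1}$, $d$ is fixed and $r=p\to\infty$, then $IC$, as a function of $t$, converges to $e^{-t/4}$.*

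The conditional statement in (ii) matters under over-identification. A projected region shrinks and eventually becomes empty as $J$ increases, a defect discussed by Müller and Norets (2016). The integrated region keeps its coverage for every $J$.

The upper bound in (3) is free of the dimension when $r/n$ is bounded. For $r=p$ and $d=1$, it gives a half-length of at most $2\{\lambda_1V\log(1/\alpha)\}^{1/2}$.

In that case, no rule that uses only the joint curve can do much better. Rotating $W^{1/2}\Omega W^{1/2}$ leaves the map from $Z$ to $CV$ unchanged, and one such rotation makes the variance of $\hat\psi$ equal to $\lambda_1V$. A valid translation-equivariant rule must therefore give a set of length at least $2z_{1-\alpha/2}(\lambda_1V)^{1/2}$. At the 95% level, integration is within a factor 1.77 of this bound, uniformly in $p$, $W$ and $\Omega$.

We now turn to dependent data. Let $\bar g_T(\beta)$ be the average of the smoothed moment indicators, scaled to estimate $m(\beta):=\mathbb E[g_t(\beta)]$. Put $\hat Q(\beta):=T\bar g_T(\beta)^\intercal\hat W\bar g_T(\beta)$ and $Z_T:=T^{1/2}\bar g_T(\beta_0)$. Let $y_1,\dots,y_T$ be the centered smoothed indicators at $\hat\beta$, scaled so that their sample covariance estimates the long-run variance.

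FMB draws $y_1^*,\dots,y_T^*$ i.i.d. from these values. We allow two bootstrap statistics:
$$
Q^*:=T\bar y^{*\intercal}\hat W\bar y^*,\qquad\text{or, if }W=\Omega^{-1},\qquad Q^*:=T\bar y^{*\intercal}\Big(T^{-1}\sum_ty_t^*y_t^{*\intercal}\Big)^{-1}\bar y^*.
$$
The second is that of LMS, with a generalized inverse when needed. The FMB curve is $CV_T(\beta):=\mathbb P^*[Q^*\ge\hat Q(\beta)]$ on the parameter space $\mathcal B$, and zero elsewhere. Let $IC_T$ be its integrated curve.

**Assumption 1.** The set $\mathcal B$ is compact and $\beta_0$ is interior. The function $m$ is continuous, vanishes only at $\beta_0$, and has at $\beta_0$ a Jacobian $G$ of rank $p$.

**Assumption 2.** The function $\bar g_T$ is jointly measurable and $\sup_{\mathcal B}|\bar g_T-m|=o_p(1)$. For every $\delta_T\to0$,
$$
\sup_{|\beta-\beta_0|\le\delta_T}\frac{T^{1/2}|\bar g_T(\beta)-m(\beta)-\bar g_T(\beta_0)|}{1+T^{1/2}|\beta-\beta_0|}=o_p(1).
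$$

**Assumption 3.** We have $Z_T\Rightarrow\mathcal N(0,\Omega)$ and $\hat W\to_pW$, with $\Omega$ and $W$ positive definite. Moreover, $T^{1/2}(\hat\beta-\beta_0)=-H^{-1}G^\intercal WZ_T+o_p(1)$.

**Assumption 4.** We have $T^{-1}\sum_ty_ty_t^\intercal\to_p\Omega$, and $T^{-1}\sum_t|y_t|^{2+\delta}=O_p(1)$ for some $\delta>0$.

Assumptions 1–3 are the usual conditions for strongly identified GMM, and allow nonsmooth moments (Pakes and Pollard (1989)). Assumption 4 requires consistency of the long-run variance estimator (Smith (2005)) and a Lyapunov condition. We do not use any higher-order property of FMB.

**Theorem 3.** *Under Assumptions 1–4, for every $\alpha\in(0,1)$,*
$$
\limsup_{T\to\infty}\mathbb P[IC_T(\psi_0)\le\alpha]\le
\begin{cases}\alpha,& d\le2,\\ \mathbb P[\chi^2_d\ge-2\log\alpha],& d\ge3.\end{cases}
$$
*Moreover, uniformly over the $\psi$ with $IC_T(\psi)>\alpha$,*
$$
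T(\psi-\hat\psi)^\intercal V^{-1}(\psi-\hat\psi)\le2\lambda_1\Big(1+\frac{r-2}{n}\Big)\log\frac1\alpha+o_p(1).
$$

### 3.2. Finite samples without normality

Suppose now that the error $X:=\beta_0-\hat\beta$ has a known law. Let $K\subset\mathbb R^p$ be a compact convex set with the origin in its interior, and let $\|x\|_K:=\inf\{s>0:x\in sK\}$. We do not require $K$ to be symmetric. Its *cone measure* is the law of $Y/\|Y\|_K$ for $Y$ uniform on $K$.

We say that $X$ is *$K$-contoured* if $X=RU$, where $U$ has the cone measure and $R>0$ is independent of $U$. Every density that is a function of $\|x\|_K$ is of this type (Fernández, Osiewalski and Steel (1995)). The associated curve is
$$
CV(\beta):=\mathbb P[R\ge s]\big|_{s=\|\beta-\hat\beta\|_K}. \tag{5}
$$
Define $\Psi_{a,b}(\alpha):=\mathbb P[\mathrm{Beta}(a,b)^a\le\alpha]$, and note that $\Psi_{a,1}(\alpha)=\alpha$ on $[0,1]$.

**Theorem 4.** *Let $X$ be $K$-contoured with $\mathbb ER^n<\infty$, and let $CV$ be as in (5).*

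*(i) We have*
$$
\mathbb P[IC(\psi_0)\le\alpha]\le\Psi_{n,d}(\alpha)\le\mathbb P[\chi^2_{2d}\ge-2\log\alpha].
$$
*In particular, $IC$ is valid when $d=1$. The first inequality is an equality for $K=\{|\psi|+|\eta|\le1\}$ and $R=1$.*

*(ii) If $K$ is a centered ellipsoid and $d\ge2$, then*
$$
\mathbb P[IC(\psi_0)\le\alpha]\le\Psi_{n/2,d/2}(\alpha)\le\mathbb P[\chi^2_{d}\ge-2\log\alpha].
$$
*In particular, $IC$ is valid when $d=2$. The first inequality is an equality for $R=1$.*

*(iii) Let $d=1$, and let $\varphi$ be continuous and nondecreasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. Replace $CV$ by $\varphi(CV)$ in (1). The resulting curve is valid for all $K$ and $R$ giving a finite integral if and only if $\varphi(u)\ge u$ for all $u$.*

Part (iii) singles out the integrand chosen by LMS. Among such transformations, the confidence curve itself is the smallest one that works throughout the class.

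**Example 5.** Let $\hat\beta\sim\mathcal N(\beta_0,\Sigma)$. Studentize with $\hat\Sigma=\Sigma^{1/2}D\Sigma^{1/2}$, where $D$ is positive definite, independent of $\hat\beta$, and has a known rotation-invariant law. This covers the $F$ test, Hotelling's $T^2$, and the fixed-$b$ limit of Kiefer and Vogelsang (2005). If $\mathbb E[\{(D^{-1})_{11}\}^{n/2}]<\infty$, the integrated Wald curve is valid for $d\le2$; see Appendix A.3.

The next result shows that the gain over projection is not special to the normal law.

**Theorem 6.** *Let $d=1$ and $K=-K$. Let $X$ have density proportional to $\exp\{-\omega(\|x\|_K)\}$, with $\omega$ convex and nondecreasing, and let $\sigma^2$ be the variance of $\hat\psi$. For the curve (5), the set $\{IC>\alpha\}$ is an interval centered at $\hat\psi$, of half-length at most*
$$
2\sqrt3\,\sigma\,\frac{\log(1/\alpha)}{1-\alpha}.
$$

For i.i.d. Laplace errors, $R$ is $\mathrm{Gamma}(p)$, so the projected interval has half-length of order $p\sigma$. Integration then gains a factor of order $p$.

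When $X$ has a density $f$, another natural choice is the highest-density curve
$$
CV(\beta):=\mathbb P[f(X)\le s]\big|_{s=f(\beta-\hat\beta)}. \tag{6}
$$
Its regions need be neither homothetic nor convex.

**Theorem 7.** *Let $d=1$ and $f(x,y)=f_1(x)f_2(y)$. Suppose that $f_1$ is a log-concave density with maximum at zero, and that $f_2$ is any density on $\mathbb R^n$. For the curve (6), assume $h(\hat\psi)<\infty$. Then $IC$ is everywhere at least the highest-density curve of $f_1$, and is therefore valid.*

It is tempting to conjecture that Theorems 4 and 7 are cases of a single result for log-concave densities. That conjecture is false.

**Proposition 8.** *There are even log-concave densities on $\mathbb R^p$ such that, for the curve (6) with $d=1$, the coverage of $\{IC>\alpha\}$ tends to zero as $p\to\infty$, for every $\alpha\in(0,1)$.*

In high dimension, the integral is dominated by regions of very high confidence level. It misleads when these regions have a different shape from those of ordinary levels.

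## 4. Implementation aspects

Only the ratio in (1) is needed. One can use quadrature, or sample from the density proportional to $CV$ and rescale a marginal density. No Jacobian is estimated, and the bootstrap is run once for all coordinates. Theorem 3 concerns the ideal bootstrap with $p$ fixed. For large $p$, the integral depends on very small $p$-values, so many replicates are needed.

The threshold can be adapted to the problem. For $d\ge3$, cutting at $\exp(-\chi^2_{d,1-\alpha}/2)$ restores coverage in the settings of Theorems 2, 3 and 4(ii). With efficient weights and $d=1$, Theorem 2(ii) permits the same cut. When also $r=p$, the 95% half-length is then at most 2.78 standard errors.

For the application in LMS, our results support the construction in their Figure 1, normalized as in (1), under Assumptions 1–4. They do not support reading the slices in their Table 5 as unconditional intervals. We make no claim under weak identification or for parameters on the boundary.

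## Appendix: Proofs

Appendix A.1 treats the Gaussian model, and A.2 transfers the result to FMB. Appendix A.3 contains the geometric argument, and A.4–A.6 prove the remaining statements.

We use two elementary facts repeatedly. First, two nonnegative functions of a random variable that are monotone in the same direction satisfy $\mathbb E[f_1f_2]\ge\mathbb E[f_1]\mathbb E[f_2]$ (Chebyshev's inequality). Second, if $\bar F$ is the function $x\mapsto\mathbb P[Y\ge x]$, then $\mathbb P[\bar F(Y)\le\alpha]\le\alpha$.

### A.1. Proof of Theorem 2

Completing the square gives
$$
Q(\psi,\eta)=J+t(\psi)+(\eta-\eta_\psi)^\intercal H_{\eta\eta}(\eta-\eta_\psi)
$$
for a suitable $\eta_\psi$. Integrating in polar coordinates, we obtain
$$
IC(\psi)=\frac{M(J+t(\psi))}{M(J)},\qquad M(x):=\frac n2\int_0^\infty u^{n/2-1}\bar F(x+u)\,du=\mathbb E(Q'-x)_+^{n/2}, \tag{7}
$$
where $Q':=\sum_j\lambda_j\xi_j^2$ has the law of $Q(0)$.

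*Lower bound in (3).* Put $\Xi:=\lambda_1\xi_1^2+\lambda_2\xi_2^2$. In polar coordinates, $\Xi=\tau\chi^2_2$, where $\tau\in[\lambda_2,\lambda_1]$ is independent of the chi-square factor. Hence $S(t)=\mathbb Ee^{-t/(2\tau)}$ for $t\ge0$, and Chebyshev's inequality gives
$$
S(u+t)\ge S(u)S(t),\qquad u,t\ge0. \tag{8}
$$
This also holds for $u<0$, since then $S(u)=1$. Conditioning on $Q'-\Xi$ yields $\bar F(u+t)\ge\bar F(u)S(t)$ for all real $u$ and $t\ge0$. Substituting in (7) proves the lower bound.

*Upper bound in (3).* Let $M_k(x):=\mathbb E(\chi^2_k-x)_+^{n/2}$. Since $r\ge2$, the function $M_r$ is a convolution of log-concave functions, and so is log-concave. Also,
$$
-\frac{M_r'(0+)}{M_r(0)}=\frac n2\,\frac{\mathbb E(\chi_r^2)^{n/2-1}}{\mathbb E(\chi_r^2)^{n/2}}=\frac{n}{2(r+n-2)}=:\kappa.
$$
Thus $M_r(x+t)\le e^{-\kappa t}M_r(x)$ for $x,t\ge0$. In polar coordinates, $Q'=\tau'\chi^2_r$, with an independent factor $\tau'\in(0,\lambda_1]$. Therefore
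$$
M(J+t)=\mathbb E\big[\tau'^{\,n/2}M_r((J+t)/\tau')\big]\le e^{-\kappa t/\lambda_1}M(J),
$$
where the expectation is over $\tau'$ only.

*Part (ii).* We have $V^{-1/2}\hat\psi=-OW^{1/2}Z$, where $O$ is a $d\times r$ matrix with orthonormal rows. By eigenvalue interlacing, $t(0)$ is stochastically smaller than $\sum_{j\le d}\lambda_j\xi_j^2$. For $d\le2$, it is therefore stochastically smaller than $\Xi$. Since $S(\Xi)$ is uniform, (3) gives validity. For $d=2$, validity is the same as (4).

For $d\ge3$, $t(0)$ is stochastically smaller than $\Xi+\lambda_2\zeta$, with $\zeta\sim\chi^2_{d-2}$ independent of $\Xi$. We have $S(\lambda_2\zeta)\ge e^{-\zeta/2}$, so (8) gives
$$
-2\log S(\Xi+\lambda_2\zeta)\le-2\log S(\Xi)+\zeta.
$$
The right side is $\chi^2_d$, which proves (4).

If $W=\Omega^{-1}$, then $S(t)=e^{-t/2}$, and $t(0)\sim\chi^2_d$ is independent of $J$. The last assertion of (ii) follows from (3).

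*Parts (iii) and (iv).* A change of variable gives
$$
\frac{M_k(t)}{M_k(0)}=e^{-t/2}\,\mathbb E\Big(1+\frac t{\chi^2_{k+n}}\Big)^{k/2-1}. \tag{9}
$$
For (iii), take $r=p$, $G=W=I_p$ and $\Omega=\operatorname{diag}(I_d,0)$. Then $J=0$, $t(0)\sim\chi^2_d$, and $IC$ is given by (9) with $k=d$. As $n\to\infty$, it converges to $e^{-t/2}$, so (4) is attained in the limit.

For (iv), take $k=p$. Since $\chi^2_{p+n}/p\to2$ in probability, Fatou's lemma shows that the lower limit of (9) is at least $e^{-t/4}$. The upper bound in (3) converges to the same value. ∎

### A.2. Proof of Theorem 3

*The bootstrap tail.* By Assumption 4 and the conditional Lyapunov theorem, $T^{1/2}\bar y^*\Rightarrow\mathcal N(0,\Omega)$ in probability. The bootstrap second-moment matrix converges to $\Omega$. Since $\bar F$ is continuous,
$$
\sup_x|\mathbb P^*[Q^*\ge x]-\bar F(x)|=o_p(1). \tag{10}
$$

We also need $\mathbb E^*(Q^*)^p=O_p(1)$. Rosenthal's inequality gives
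$$
\mathbb E^*|T^{1/2}\bar y^*|^{2p}\le C\Big(T^{-1}\sum_t|y_t|^2\Big)^p+CT^{-p}\sum_t|y_t|^{2p}\le2C\Big(T^{-1}\sum_t|y_t|^2\Big)^p.
$$
This settles the first form of $Q^*$.

The second form is the squared norm of a projection of the vector of ones in $\mathbb R^T$, so it is at most $T$. By Assumption 4, we can choose $L$ such that, with probability arbitrarily close to one for large $T$,
$$
T^{-1}\sum_ty_ty_t^\intercal\mathbb 1\{|y_t|\le L\}\succeq\tfrac34\Omega.
$$
On this event, apply Hoeffding's inequality to the truncated summands. It shows that $T^{-1}\sum_ty_t^*y_t^{*\intercal}\succeq\Omega/2$ outside a set of bootstrap probability at most $Ce^{-cT}$. Hence
$$
\mathbb E^*(Q^*)^p\le C\,\mathbb E^*|T^{1/2}\bar y^*|^{2p}+CT^pe^{-cT}=O_p(1).
$$

*Convergence of the integral.* Use the local coordinate $\theta=T^{1/2}(\beta-\beta_0)$. Let $\widetilde{CV}$, $\tilde h$ and $\widetilde{IC}$ be the objects of model (2) evaluated at $Z=Z_T$.

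Assumptions 1–3 give $\hat Q=(Z_T+G\theta)^\intercal W(Z_T+G\theta)+o_p(1)$, uniformly on compact sets of $\theta$. By (10), $CV_T-\widetilde{CV}=o_p(1)$ uniformly on such sets.

They also give $\hat Q\ge c|\theta|^2-O_p(1)$ uniformly on $\mathcal B$. In a small fixed neighborhood of $\beta_0$, this follows from the rank condition and Assumption 2. Outside it, $|\bar g_T|$ is bounded away from zero with probability tending to one, while $|\theta|\le CT^{1/2}$.

By Markov's inequality, both curves are then bounded by $O_p(1)(1+|\theta|)^{-2p}$, uniformly in $\theta$. This envelope is integrable over the nuisance coordinates. Consequently, $T^{n/2}h-\tilde h=o_p(1)$ uniformly in the coordinate of interest.

By (7), $\tilde h$ is continuous and its maximum is bounded away from zero in probability. By Assumption 3, the local version of $\hat\psi$ is within $o_p(1)$ of its maximizer. Therefore
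$$
\sup|IC_T-\widetilde{IC}|=o_p(1).
$$
The value of $\widetilde{IC}$ at zero is a continuous function of $Z_T$. The first assertion now follows from the portmanteau theorem and Theorem 2(ii). The second follows from (3). ∎

### A.3. Proof of Theorem 4 and of Example 5

For $x\in\mathbb R^d$, let $A(x)$ be the $n$-dimensional volume of $\{y:(x,y)\in K\}$. By Fubini's theorem,
$$
h(\hat\psi+x)=\mathbb E[R^nA(x/R)]. \tag{11}
$$
Write $U_\psi$ and $X_\psi$ for the first $d$ coordinates of $U$ and $X$. We condition throughout on their common direction $e:=U_\psi/|U_\psi|$, which is almost surely defined. Put $a(s):=A(se)/A(0)$ and $\bar a:=\min(1,a)$.

By Brunn's theorem, $a^{1/n}$ is concave on its support, which is a compact interval on which $a$ is continuous. Since $a(0)=1$, the function $\bar a$ is nonincreasing.

The density of $\mathrm{Beta}(a_1,b_1)^{a_1}$ is proportional to $(1-u^{1/a_1})^{b_1-1}$. Hence $\Psi_{a_1,b_1}$ is strictly increasing and concave on $[0,1]$ whenever $b_1\ge1$.

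**Lemma 9.** *For every $s>0$, we have $\mathbb P[|U_\psi|\ge s\mid e]\le\Psi_{n,d}(\bar a(s))$.*

*Proof.* Denote the left side by $\bar G(s)$. A uniform point $Y$ of $K$ can be written as $\varrho U$, where $\varrho$ is independent of $U$ and has density $p\varrho^{p-1}$ on $(0,1)$. Thus
$$
\mathbb P[|Y_\psi|\ge s\mid e]=ps^p\int_s^\infty\bar G(v)v^{-p-1}\,dv.
$$
Given $e$, the variable $|Y_\psi|$ also has density proportional to $v^{d-1}a(v)$. Differentiating the last display gives
$$
\bar G(s)=\frac{I_2+s^da(s)/p}{I_1+I_2},\qquad I_1:=\int_0^sv^{d-1}a(v)\,dv,\quad I_2:=\int_s^\infty v^{d-1}a(v)\,dv. \tag{12}
$$
This holds for almost all $s$, and then for all $s>0$ by left continuity.

If $a(s)\ge1$, there is nothing to prove. If $a(s)=0$, then $I_2=0$ and $\bar G(s)=0$. Otherwise, put $b:=a(s)^{1/n}\in(0,1)$ and
$$
a_0(v):=\{1-(1-b)v/s\}_+^n.
$$
Concavity gives $a\ge a_0$ on $[0,s]$ and $a\le a_0$ on $[s,\infty)$, with equality at $s$. The ratio in (12) decreases in $I_1$. It increases in $I_2$, because for both profiles $I_1\ge s^da(s)/d\ge s^da(s)/p$. Replacing $a$ by $a_0$ can therefore only increase it.

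Up to a rescaling of $v$, $a_0$ is the profile of the body $\{|\psi|+|\eta|\le1\}$. Under the density proportional to $e^{-|\psi|-|\eta|}$, the two norms are independent $\mathrm{Gamma}(d)$ and $\mathrm{Gamma}(n)$ variables. For this body, we thus have $|U_\psi|\sim\mathrm{Beta}(d,n)$. The ratio (12) for $a_0$ is therefore
$$
\mathbb P[\mathrm{Beta}(d,n)\ge1-b]=\Psi_{n,d}(b^n).\qquad∎
$$

*Part (i).* Write $\Psi=\Psi_{n,d}$. We apply in turn Lemma 9, Jensen's inequality, Chebyshev's inequality and (11):
$$
\begin{aligned}
\mathbb P[|X_\psi|\ge s\mid e]&\le\mathbb E\,\Psi(\bar a(s/R))\le\Psi\big(\mathbb E\,\bar a(s/R)\big)\\
&\le\Psi\Big(\frac{\mathbb E[R^n\bar a(s/R)]}{\mathbb ER^n}\Big)\le\Psi\big(IC(\hat\psi+se)\big).
\end{aligned} \tag{13}
$$
The expectations are over $R$. Chebyshev's inequality applies because $R^n$ and $\bar a(s/R)$ are both nondecreasing in $R$.

Now take $s=|X_\psi|$, so that $\hat\psi+se=\psi_0$. If $IC(\psi_0)\le\alpha$, the conditional tail function of $|X_\psi|$, evaluated at $|X_\psi|$, is at most $\Psi(\alpha)$. This event has probability at most $\Psi(\alpha)$.

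For $K=\{|\psi|+|\eta|\le1\}$ and $R=1$, we have $IC(\psi_0)=(1-|U_\psi|)^n$, which gives equality.

For the chi-square bound, note that $-\log\mathrm{Beta}(a_1,b_1)^{a_1}$ has density proportional to $e^{-x}(1-e^{-x/a_1})^{b_1-1}$. When $b_1\ge1$, its ratio to the $\mathrm{Gamma}(b_1)$ density is nonincreasing. It is therefore stochastically smaller than $\chi^2_{2b_1}/2$.

*Part (ii).* A block-triangular linear map, acting on $\psi$ alone in its first block, turns $K$ into the unit ball. It does not change $IC(\psi_0)$. For the ball,
$$
a(s)=(1-s^2)_+^{n/2},\qquad 1-|U_\psi|^2\sim\mathrm{Beta}(n/2,d/2).
$$
Lemma 9 then holds with equality when $\Psi_{n,d}$ is replaced by $\Psi_{n/2,d/2}$. The latter is concave for $d\ge2$, so the proof of (i) applies.

*Part (iii).* Suppose that $\varphi(u)\ge u$ for all $u$. Then $\varphi(\mathbb P[R\ge s])=\mathbb P[R'\ge s]$ for a variable $R'$ that is stochastically larger than $R$. Hence $\mathbb E\bar a(s/R)\le\mathbb E\bar a(s/R')$, and the second line of (13) holds with $R'$ in place of $R$. This proves validity.

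Conversely, suppose that $\varphi(u)<u$ for some $u\in(0,1)$. Take $K=\{|\psi|+|\eta|\le1\}$. Let $R$ equal $L\in(1,2)$ with probability $u$, and equal $1$ otherwise. When $|\psi-\hat\psi|\ge1$, the transformed curve is at most $\varphi(u)(L-1)^n$. On the other hand,
$$
\mathbb P[|X_\psi|\ge1]=uL^{-n}(L-1)^n.
$$
For $L$ close to one, this probability exceeds the preceding bound, so validity fails. ∎

*Example 5.* A block-triangular map reduces the problem to $\Sigma=I_p$. By rotation invariance, the joint Wald statistic has the law of $(D^{-1})_{11}\chi^2_p$, with independent factors. This is the law of $|\tilde X|^2$ for a spherical vector $\tilde X$.

As in (7), $IC$ is the integrated curve of $\tilde X$, evaluated at the marginal Wald statistic $t$, and it is nonincreasing in $t$. The statistic $t$ has the law of $((D_{\psi\psi})^{-1})_{11}\chi^2_d$. Since $(D_{\psi\psi})^{-1}\preceq(D^{-1})_{\psi\psi}$, it is stochastically smaller than $|\tilde X_\psi|^2$. Theorem 4 now gives validity for $d\le2$. ∎

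### A.4. Proof of Theorem 6

Take $\hat\beta=0$. The density of $R$ is proportional to $s^{p-1}e^{-\omega(s)}$, so its tail function is log-concave and nonincreasing. Hence $CV$ is even and log-concave. By Prékopa's theorem, so is $h$.

The probability density proportional to $CV$ is $K$-contoured, with radial density proportional to $s^{p-1}\mathbb P[R\ge s]$. Its first marginal $h_1$ is proportional to $h$ and has variance
$$
\sigma_1^2=\frac p{p+2}\,\frac{\mathbb ER^{p+2}}{\mathbb ER^p}\,\mathbb EU_\psi^2,
\qquad\text{whereas}\qquad\sigma^2=\mathbb ER^2\,\mathbb EU_\psi^2.
$$
For an integrable log-concave function $f_0$ on $(0,\infty)$, the map $q\mapsto\Gamma(q)^{-1}\int_0^\infty s^{q-1}f_0(s)\,ds$ is log-concave for $q\ge1$ (Borell (1973)). We apply this to $f_0=e^{-\omega}$, comparing the increments over $[p,p+2]$ and $[2p,2p+2]$. It gives
$$
\frac{\mathbb ER^{p+2}}{\mathbb ER^p}\le\frac{2p(2p+1)}{p(p+1)}\,\mathbb ER^2\le4\,\mathbb ER^2,
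$$
so that $\sigma_1\le2\sigma$.

The maximum of any density with variance $\sigma_1^2$ is at least $(12\sigma_1^2)^{-1/2}$. If $IC(L)>\alpha$, log-concavity gives $h_1(x)\ge h_1(0)\alpha^{|x|/L}$ on $[-L,L]$. Integrating,
$$
1\ge\frac{2L\,h_1(0)(1-\alpha)}{\log(1/\alpha)}\ge\frac{L(1-\alpha)}{2\sqrt3\,\sigma\log(1/\alpha)}.\qquad∎
$$

### A.5. Proof of Theorem 7

Put $\ell_1(x):=\log\{f_1(0)/f_1(x)\}$ and $\ell_2(y):=-\log f_2(y)$. Let $S_1(u):=\mathbb P[\ell_1(X_\psi)\ge u]$, so that the highest-density curve of $f_1$ at $x$ is $S_1(\ell_1(x))$.

Since $\ell_1$ is convex, the length $N(u)$ of $\{\ell_1\le u\}$ is concave on $[0,\infty)$. The law of $\ell_1(X_\psi)$ is $f_1(0)e^{-u}dN(u)$, where $dN$ may have an atom at zero. Therefore, for every interval $I=[u_1,u_2)\subset[0,\infty)$ and every $v>0$,
$$
\mathbb P[\ell_1(X_\psi)\in I+v]\le e^{-v}\,\mathbb P[\ell_1(X_\psi)\in I]. \tag{14}
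$$

Let $\mu$ be the image of the measure $f_2(y')\,dy\,dy'$ on $\{f_2(y)f_2(y')>0\}$ under the map $v=\ell_2(y)-\ell_2(y')$. Exchanging $y$ and $y'$ shows that $\mu(-dv)=e^{-v}\mu(dv)$. Fix $x$ with $f_1(x)>0$ and write $c=\ell_1(x)$. Then
$$
\begin{aligned}
h(\hat\psi+x)&=\int S_1(c+v)\,\mu(dv)\\
&=\mu(\{0\})S_1(c)+\int_{v>0}\{S_1(c+v)+e^{-v}S_1(c-v)\}\,\mu(dv).
\end{aligned} \tag{15}
$$

Apply (14) with $I=[c-v,c)$ when $v\le c$, and with $I=[0,c)$ when $v>c$. In both cases,
$$
S_1(c+v)+e^{-v}S_1(c-v)\ge S_1(\max(c,v))+e^{-v}S_1(c)\ge S_1(c)\{S_1(v)+e^{-v}\}.
$$
The last factor is the integrand of (15) at $c=0$. Hence $h(\hat\psi+x)\ge S_1(c)\,h(\hat\psi)$, as claimed. ∎

### A.6. Proof of Proposition 8

Let $X=(X_\psi,Y)$ have density proportional to $e^{-|y|}$ on the symmetric convex set
$$
\{(x,y)\in\mathbb R\times\mathbb R^n:\ |x|\le1,\ |y|\le n(3/2-|x|/4)\}.
$$
This density is even and log-concave. Without the constraint on $y$, the norm $|Y|$ would be $\mathrm{Gamma}(n)$. Since $\mathbb P[\mathrm{Gamma}(n)\le5n/4]\to1$, the variable $X_\psi$ converges in law to the uniform distribution on $[-1,1]$.

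For fixed $s\in(1,3/2)$, the constraint $|y|\le n(3/2-|x|/4)$ leaves an interval of $x$ of positive length when $|y|$ is near $sn$. The Gamma tail estimate therefore gives
$$
\mathbb P[|Y|\ge sn]=\exp\{n(1+\log s-s)+o(n)\}.
$$
For $|x|\le1$, the curve (6) yields
$$
h(\hat\psi+x)=c_n\int_0^{3/2-|x|/4}s^{n-1}\,\mathbb P[|Y|\ge sn]\,ds.
$$
The exponential rate of the integrand is $\log s$ on $(0,1]$ and $1+2\log s-s$ on $[1,3/2)$. It is strictly increasing, so $IC(\hat\psi+x)\to0$ for every $x\ne0$. Since $IC$ is nonincreasing in $|x|$, we obtain
$$
\limsup_{n\to\infty}\mathbb P[IC(\psi_0)>\alpha]\le\epsilon
$$
for every $\epsilon>0$. ∎
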